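# Predicting with the best prior: for smooth mixable losses, the worst-case price of Bayes is the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of an arbitrary sequence over $d+1$ letters, in competition with the best constant forecast under a proper loss. A Bayes algorithm puts a prior on the i.i.d. sources and forecasts with the posterior mean. We allow the prior to depend on the loss and on the length $T$ of the sequence. For the log loss, such an algorithm is known to be asymptotically min-max optimal. We determine how badly this can fail for twice continuously differentiable mixable losses. Over these losses, the supremum of the asymptotic ratio between the worst-case regret of the best Bayes algorithm and the min-max regret is exactly $d$. Jeffreys' prior never loses more than this factor. For $d\ge2$ we construct smooth losses on which every prior loses almost this factor to an explicit non-Bayesian rule. A gap of order $\ln T$ already occurs for losses whose curvature is arbitrarily close to that of the log loss. For bits and the square loss, Freund conjectured that exponential weights outperforms every Bayes algorithm. We show that his algorithm and the best Bayes algorithm both have regret $\frac14\ln T+O(1)$, which exceeds the min-max regret by at least $\frac14\ln\ln T-O(1)$.

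## 1 Introduction

This paper asks whether Bayesian inference remains adequate once the data are no longer assumed to be random. We first describe the prediction problem and the two standard approaches to it.

Letters $x_1,\ldots,x_T$ from $\{0,\ldots,d\}$ are revealed in turn. Before seeing $x_t$, an algorithm announces a probability vector $q_t$, and it then pays $\ell(q_t,x_t)$. The loss is *proper*: if the letter is drawn from $\theta$, the expected loss is minimized by announcing $\theta$. The *worst-case regret* of an algorithm $A$ is

$$R_{\rm wc}(A,T)=\max_{x_1,\ldots,x_T}\Big(\sum_{t=1}^T\ell(q_t,x_t)-\inf_q\sum_{t=1}^T\ell(q,x_t)\Big).$$

There are two natural ways to choose the algorithm.

- **The min-max approach** minimizes $R_{\rm wc}(A,T)$ over all algorithms. We denote the optimal value by $V_T(\ell)$.
- **The Bayesian approach** puts a prior on the i.i.d. sources and minimizes the posterior expected loss. For a proper loss this means announcing the posterior mean. We denote by $B_T(\ell)$ the infimum of the worst-case regret over priors. The prior may be singular, and it may be tuned to both $\ell$ and $T$.

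For the log loss the two approaches agree. Freund [5] showed that on bits Jeffreys' prior attains the min-max regret, including its additive constant, except on sequences with extreme frequencies. Xie and Barron [14] proved that $B_T-V_T\to0$ on every finite alphabet.

Freund argued that other losses call for other algorithms. He supported this with a class of three coins, and conjectured that under the square loss a gap between exponential weights and Bayes remains for the class of all biased coins. The obstacle he identified was finding the best prior. He also raised the extension to larger alphabets.

We get around this obstacle by proving lower bounds that hold for all priors at once. Our main result is that for every $d\ge1$,

$$\sup_\ell\ \liminf_{T\to\infty}\frac{B_T(\ell)}{V_T(\ell)}=\sup_\ell\ \limsup_{T\to\infty}\frac{B_T(\ell)}{V_T(\ell)}=d. \tag{1}$$

Here $\ell$ ranges over the smooth mixable proper losses, as defined in Section 2. So within this class, Bayes is always optimal to first order on two letters. On three or more letters it need not be, and it can lose almost the full dimension of the model. The losses that show this are constructed for the purpose. They are infinitely differentiable and strictly proper, and they equal the log loss near the boundary of the simplex.

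On bits a gap appears at the next order. For the square loss we prove

$$B_T=\tfrac14\ln T+O(1), \tag{2}$$

whereas Takimoto and Warmuth [11] achieve $\frac14(\ln T-\ln\ln T)+o(1)$. Thus the best Bayes algorithm falls behind by an unbounded amount. Freund's exponential weights algorithm does not realize this advantage, since its regret also satisfies (2).

Section 2 gives the definitions. Section 3 proves the upper bound in (1), and Section 4 constructs the losses for the lower bound. Section 5 relates these results to earlier work, Section 6 treats the square loss, and Section 7 lists open problems. The two lower bounds for arbitrary priors are proved in the appendices.

## 2 Losses and algorithms

Let $\Delta$ be the open probability simplex on $\{0,\ldots,d\}$. We write $e_x$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $|n|=\sum_xn_x$ for a nonnegative vector $n$.

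We use the classical representation of proper losses by concave functions [10]. A *smooth proper loss* is

$$\ell(q,x)=\partial_xH(q),\qquad q\in\Delta,$$

where $H$ is concave, continuous and homogeneous of degree one on $[0,\infty)^{d+1}$, and $C^2$ in the interior. Then $\inf_q\sum_xn_x\ell(q,x)=H(n)$. The regret on a sequence with letter counts $n$ is therefore the total loss minus $H(n)$. The log loss corresponds to

$$S(n)=-\sum_xn_x\ln(n_x/|n|),$$

and the square loss on bits corresponds to $H(n)=n_0n_1/|n|$.

The *curvature* of the loss at $\theta\in\Delta$ is the matrix

$$M_H(\theta)=\Big(-\sqrt{\theta_x\theta_y}\,\partial_x\partial_yH(\theta)\Big)_{x,y}.$$

By homogeneity it annihilates $\sqrt\theta$. The curvature $M_S$ of the log loss is the orthogonal projection onto the complement of $\sqrt\theta$. Put

$$c=\sup_\theta\lambda_{\max}(M_H(\theta)),\qquad \kappa=\sup_\theta\operatorname{tr}M_H(\theta),\qquad\text{so that}\quad c\le\kappa\le dc .$$

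We call the loss *mixable* if $0<c<\infty$. Van Erven, Reid and Williamson [3] identified $1/c$ with Vovk's mixability constant [13]. We use only the immediate consequence of the definition that $cS-H$ is concave. The square loss has $c=1/2$.

A prior $\pi$ assigns probability $Q(n)=\int\prod_xp_x^{n_x}\,d\pi(p)$ to each sequence with counts $n$. Its Bayes algorithm announces

$$q_x(n)=Q(n+e_x)/Q(n).$$

We require $\pi(\Delta)>0$, since otherwise some sequences have probability zero and the algorithm is undefined after them.

With Jeffreys' prior the forecast is proportional to $n+\frac12\mathbf 1$. We call this algorithm BJ. Its log-loss regret is at most $\frac d2\ln T+O(1)$, uniformly over sequences [8].

**Lemma 1** *For a smooth proper loss, the regret of an algorithm $A$ on any sequence of length at most $T$ is at most $R_{\rm wc}(A,T)$.*

**Proof:** Given counts $n$ and a forecast $q$, let $\theta=n/|n|$, or any point of $\Delta$ if $n=0$. Then

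$$\sum_x\theta_xH(n+e_x)\le H(n+\theta)=H(n)+H(\theta)\le H(n)+\sum_x\theta_x\ell(q,x).$$

So some letter extends the sequence without decreasing the regret. ■

We also use the *van Trees inequality* [12, 6], for multinomial and Poisson data. Suppose a vector parameter has a compactly supported $C^1$ density with finite Fisher information matrix $I_0$, and the data have Fisher information $I$. Then for any estimator, the second-moment matrix of the error is at least $(E\,I+I_0)^{-1}$.

## 3 Jeffreys' prior

**Theorem 1** *For a smooth mixable proper loss, the regret of BJ on each sequence is at most $c$ times its log-loss regret on that sequence. Hence*

$$B_T\le\frac{cd}2\ln T+O(1).$$

**Proof:** The function $G=cS-H$ is concave and homogeneous, and therefore superadditive. Let $N_t$ be the counts after $t$ letters plus $\frac12\mathbf 1$, and let $n$ be the final counts. Then

$$\sum_t\partial_{x_t}G(N_{t-1})\ge G(N_T)-G(N_0)\ge G(n).$$

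The left side is $c$ times the total log loss of BJ, minus its total $\ell$-loss. The right side is $cS(n)-H(n)$. ■

**Lemma 2** *For a smooth mixable proper loss, $V_T\ge(\kappa/2-o(1))\ln T$.*

**Proof:** Fix $\theta^*\in\Delta$ and $\epsilon>0$. Draw $\theta$ from a $C^1$ density with finite Fisher information on a small ball around $\theta^*$, and draw the letters independently from $\theta$.

The expected regret is at least the expected excess loss over the forecast $\theta$. After $t$ letters, the expected excess on the next letter is minimized by the posterior mean $m_t$, which lies in the ball. Let $C_t$ be the second-moment matrix of $m_t-\theta$, and let $W=-\nabla^2H(\theta^*)$. If the ball is small enough, Taylor's theorem shows that this excess is at least

$$\tfrac12\operatorname{tr}(WC_t)-\epsilon\operatorname{tr}C_t.$$

Comparison with the empirical frequencies gives $\operatorname{tr}C_t\le1/t$. For a small ball and large $t$, the van Trees inequality gives $C_t\succeq(1-\epsilon)\Sigma/t$, where $\Sigma=\operatorname{diag}\theta^*-\theta^*\theta^{*\top}$. Finally, $\operatorname{tr}(W\Sigma)=\operatorname{tr}M_H(\theta^*)$. Sum over $t$, let $\epsilon\to0$, and take the supremum over $\theta^*$. ■

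Since $\kappa\ge c$, Theorem 1 and Lemma 2 give the upper bound in (1). For $d=1$ they prove (1), because $B_T\ge V_T$.

## 4 Perturbations of the log-loss

Call a loss a *perturbed log loss* if $H=S+\Psi$, where

- $\Psi$ is $C^\infty$ and homogeneous of degree one;
- on the simplex, $\Psi$ vanishes outside a compact subset of $\Delta$;
- $M_H$ is positive semidefinite of rank $d$ everywhere.

For these losses a correction of BJ attains the bound of Lemma 2. Put

$$u_x(\theta)=-\partial_x^2\Psi(\theta),\qquad \bar u(\theta)=\sum_x\theta_xu_x(\theta)=\operatorname{tr}M_H(\theta)-d,$$

and define $\beta(\theta)$ by

$$-\nabla^2H(\theta)\,\beta=\tfrac12(u-\bar u\mathbf 1),\qquad\sum_x\beta_x=0 .$$

The kernel of $\nabla^2H(\theta)$ is spanned by $\theta$, which is orthogonal to the right side. So $\beta$ exists, is unique and smooth, and has compact support in $\Delta$.

Given counts $n$, let $N=n+\frac12\mathbf 1$ and $\theta=N/|N|$. The *corrected rule* announces

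$$q=\theta+\beta(\theta)/|N|. \tag{3}$$

In a bounded number of initial rounds, where (3) could leave $\Delta$, it announces $\theta$.

**Theorem 2** *For a perturbed log loss, the corrected rule has worst-case regret at most $\frac\kappa2\ln T+O(1)$.*

**Proof:** Taylor's theorem gives, uniformly in $\theta$,

$$\ell(q,x)=-\ln\theta_x+\partial_x\Psi(\theta)-\frac{u_x-\bar u}{2|N|}+O(|N|^{-2}),$$

$$\partial_x\Psi(\theta)=\Psi(N+e_x)-\Psi(N)+\frac{u_x}{2|N|}+O(|N|^{-2}).$$

The terms in $u_x$ cancel, and $\bar u\le\kappa-d$. Sum along the sequence and use that $\Psi$ is Lipschitz. The regret is then at most the log-loss regret of BJ plus $\frac{\kappa-d}2\ln T+O(1)$. ■

Our main theorem says that no choice of prior can replace this correction.

**Theorem 3** *Let $d\ge2$, $a>0$ and $0<\epsilon<1/2$. There is a perturbed log loss with*

$$(1-\epsilon)M_S\preceq M_H\preceq(1+a+\epsilon)M_S,\qquad\kappa\le d+a+\epsilon, \tag{4}$$

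*such that for all sufficiently large $T$,*

$$B_T\ge\frac{d(1+a)-\epsilon}{2}\,\ln T. \tag{5}$$

Theorems 2 and 3 give

$$\liminf_{T\to\infty}\frac{B_T}{V_T}\ge\frac{d(1+a)-\epsilon}{d+a+\epsilon}.$$

Letting $a\to\infty$ completes the proof of (1). The ratio also exceeds one for arbitrarily small $a$, provided $\epsilon<(d-1)a/2$. So on three or more letters, an arbitrarily small change in the curvature of the log loss can destroy the first-order optimality of Bayes.

The idea is to add curvature $a$ along a closed polygon in the simplex, in only one direction at each point. This adds only about $a$ to $\kappa$. The adversary drives the empirical frequencies around the polygon. Along each of $d$ edges the count of one letter grows by a large factor, and the error in estimating its frequency costs an extra $a/2$ for each factor of $e$. The added curvature is thus paid for $d$ times in each circuit.

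A general algorithm can recover this cost through the log-loss part of $\ell$, because the motion is predictable. A Bayes algorithm cannot, because its total log loss does not depend on the order of the letters. We make $\nabla\Psi$ vanish on the polygon, so that little can be recovered through $\Psi$ either.

**The polygon.** We use coordinates $\omega_y=\ln\lambda_y$ for a positive vector $\lambda$. A point of $\Delta$ is then a vector $\omega$ modulo $\mathbf 1$. The construction has three constants $L,s,r$, chosen in that order. The value $L\ge3$ depends only on $d,a,\epsilon$ and is fixed in Appendix A. Set $P=L+2d+1$ and

$$v^1=e_0+e_1,\qquad\zeta^1=e_1-e_0,$$

$$v^x=e_x+\frac{e_0}L,\qquad\zeta^x=e_x-Le_0+(L-1)e_1\qquad(2\le x\le d).$$

Then $\zeta^x\cdot\mathbf 1=\zeta^x\cdot v^x=0$. Define

$$\omega^1=(0,-s,-2s,\ldots,-2s),\qquad\omega^{x+1}=\omega^x+Lv^x+\mathbf 1\quad(1\le x\le d).$$

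Since $L\sum_xv^x=L\mathbf 1+(d-1)e_0$, the vectors $v^1,\ldots,v^d,\mathbf 1$ form a basis. Modulo $\mathbf 1$, the points $\omega^1,\ldots,\omega^{d+1}$ are therefore affinely independent, and they form a simple closed polygon. Edge $x$ consists of the points $\omega^x+\sigma v^x$ with $0\le\sigma\le L$. A closing edge joins $\omega^{d+1}$ to $\omega^1$.

**The cutoffs.** Choose a smooth $\chi:[0,L]\to[0,1]$ that vanishes near both ends and equals one on $[1,L-1]$, with $|\chi'|\le2$ and $\int|\chi'|=2$. For each $x\in\{1,\ldots,d\}$, extend it to a smooth function $\chi_x(\omega)\in[0,1]$ that is invariant under adding multiples of $\mathbf 1$ and satisfies $\chi_x(\omega^x+\sigma v^x)=\chi(\sigma)$. We take the supports pairwise disjoint. We also take the support of $\chi_x$ to avoid all other edges and to lie, modulo $\mathbf 1$, within sup-distance one of edge $x$.

On this support,

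$$\lambda_x/\lambda_y\le(\eta/L)^2\quad\text{if }y\ne x\text{ and }\zeta^x_y\ne0,\qquad\text{where }\eta=Le^{(P+2-s)/2}. \tag{6}$$

Choose $s$ so large that $\eta\le1/(4L)$ and $4a\eta^2\le\epsilon$. The vector $\nu$ with entries $\nu_y=\zeta^x_y\sqrt{\lambda_x/\lambda_y}$ then satisfies

$$1\le\|\nu\|^2\le1+2\eta^2\le2. \tag{7}$$

**The perturbation.** Choose a smooth, compactly supported $F$ with $F(z)=az^2/2$ near zero and $-\epsilon/4\le F''\le a$. To obtain one, take a smooth function equal to $az^2/2$ near zero whose second derivative is compactly supported with values in $[0,a]$. It grows linearly, so multiplying it by a sufficiently wide cutoff gives $F$. Put $F_r(z)=r^2F(z/r)$ and

$$\Psi(\lambda)=-\sum_{x=1}^d\lambda_x\,\chi_x(\omega)\,F_r\big(\zeta^x\cdot(\omega-\omega^x)\big). \tag{8}$$

Both $F_r$ and $F_r'$ are $O(r)$. So on the support of $\chi_x$,

$$M_H-M_S=\chi_xF_r''\,\nu\nu^\top+O(r).$$

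The left side annihilates $\sqrt\theta$. By (7), a sufficiently small $r$ gives (4), and hence a perturbed log loss. The lower bound (5) is proved in Appendix A.

## 5 Comparison to other results

Theorems 1 and 2 and Lemma 2 use familiar tools: telescoping inequalities for follow-the-leader, second-order expansions, and the van Trees inequality. The connection between regret and the curvature of $H$ is developed by Abernethy et al. [1]. Fichtl, Guzmán and Mehta [2] analyze general proper losses through Bregman divergences. The main contributions here are the lower bounds for all priors, Theorems 3 and 4.

Earlier separations between Bayes and other algorithms depend on the choice of model class. Freund's example [5] confines the prior to three coins. Ryabko [9] constructs a class of processes on which every prior fails under the log loss. In Theorem 3 the class is the whole multinomial family, for which Bayes is optimal under the log loss. Only the loss is changed.

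Work on U-calibration studies forecasters that do not know the loss. Frongillo, Luo, Mehta and Schneider [4] give one that is within a factor of order $(d+1)\ln T$ of the min-max regret for every proper loss. That restriction differs from ours. Our prior is chosen with full knowledge of the loss and the horizon, so the factor in (1) is the cost of Bayesian updating itself.

## 6 Square loss

Now let $d=1$, and let a forecast $p\in[0,1]$ incur the loss $(x-p)^2$. Freund's exponential weights algorithm EW uses the potential

$$\Phi(n)=-\tfrac12\ln\int_0^1\exp\big(-2n_0p^2-2n_1(1-p)^2\big)\,dp .$$

It announces any $p$ such that $(x-p)^2\le\Phi(n+e_x)-\Phi(n)$ for both values of $x$.

**Theorem 4** *For the square loss on bits, $B_T=\frac14\ln T+O(1)$. The worst-case regret of EW is also $\frac14\ln T+O(1)$, whichever permitted forecasts it uses.*

The proof is in Appendix B.

Takimoto and Warmuth [11] solved the min-max game with outcomes in an interval. Rescaled to $[0,1]$, its value is $\frac14(\ln T-\ln\ln T)+o(1)$, which bounds $V_T$ from above. They also showed that shrinking the empirical mean with a fixed number of pseudo-observations misses the second term. Theorem 4 shows that every prior misses it, even one chosen for the given $T$:

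$$B_T-V_T\ge\tfrac14\ln\ln T-O(1).$$

As for Freund's conjecture, EW and the best Bayes algorithm differ by at most a constant, and Jeffreys' prior is within a constant of the best prior. We do not determine these constants.

## 7 Conclusions and open problems

For smooth mixable proper losses, restricting attention to Bayes algorithms can multiply the asymptotic worst-case regret by a factor arbitrarily close to the dimension, and by no more. On bits the factor is one, but the square loss still has an unbounded additive gap.

It remains open to find the leading coefficient of $B_T$ for a given loss, and to decide whether a first-order gap occurs for a standard loss such as the spherical loss. The additive constant in (2) is also unknown.

## A Proof of Theorem 3

Set $K=d(1+a)+1$. Choose $\gamma\in(0,1/7)$ small, and then $L$ large, so that

$$(1-7\gamma)\Big(\frac d2+\frac{da\,(L-2-24K/\gamma)}{2P}\Big)-\frac{9daK}{P}>\frac{d(1+a)-\epsilon}2. \tag{9}$$

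This is possible because $L/P\to1$. The loss is now fixed by Section 4.

Let $\pi$ be a prior, and let $R$ be its worst-case regret at horizon $T$. We may assume $R\le\frac{K-1}2\ln T$, since otherwise it already satisfies the desired bound. All asymptotic statements below are as $T\to\infty$, uniformly over such priors. Implied constants may depend on the loss.

### A.1 Consequences of small regret

For $\theta\in\Delta$, let $D_t(\theta)$ be the relative entropy of $t$ independent draws from $\theta$ with respect to the Bayes mixture. By (4), $H-S/2$ is concave. The expected excess $\ell$-loss of a forecast $q$ under $\theta$ is therefore at least $\frac12\mathrm{KL}(\theta\|q)$. With Lemma 1 this gives

$$D_t(\theta)\le(K-1)\ln T\qquad(t\le T). \tag{10}$$

**The prior has mass everywhere.** Fix $\tau>0$. Consider the event that the frequencies after $T$ letters are within $\tau/2$ of $\theta$ in the sup norm. For large $T$ its probability under $\theta$ is at least $1/2$. By (10) and data processing, its probability under the mixture is at least $\frac14T^{-2(K-1)}$. Sources farther than $\tau$ from $\theta$ give it exponentially small probability. Hence, for large $T$,

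$$\pi\{p:\|p-\theta\|_\infty\le\tau\}\ge T^{-2K}\qquad\text{for all }\theta\in\Delta. \tag{11}$$

Applying (11) at the uniform distribution shows that $-\ln Q(n)$ and $-\ln q_y(n)$ are $O(|n|+\ln T)$ for all $n$.

**A potential.** For a positive vector $\lambda$, let $N$ have independent Poisson coordinates with means $\lambda_y$. Put $\theta=\lambda/|\lambda|$ and

$$\delta_y=\ln\frac{q_y(N)}{\theta_y},\qquad D(\lambda)=-E\ln Q(N)-S(\lambda),\qquad\mathcal E(\lambda)=E\sum_y\lambda_y\delta_y^2 .$$

The function $D$ is smooth. It is the average of $D_t(\theta)$ over a Poisson length $t$ with mean $|\lambda|$. Thus (10), the growth bound on $-\ln Q$, and a Poisson tail bound give

$$0\le D(\lambda)\le K\ln T\qquad(|\lambda|\le T/2). \tag{12}$$

The identity $\partial_{\lambda_y}Ef(N)=E[f(N+e_y)-f(N)]$ gives

$$\frac{\partial D}{\partial\lambda_y}=-E\delta_y. \tag{13}$$

So the bias of a Bayes algorithm is the gradient of a function whose range is $O(\ln T)$.

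**Concentration.** For the rest of this subsection, let $\theta$ range over a fixed compact subset of $\Delta$, and let $T^{5\gamma}\le\lambda_y\le T^{1-\gamma/2}$ for all $y$. We claim that for each fixed $\tau>0$,

$$\Pr\big(\|\delta\|_\infty>\tau\big)\le e^{-\Omega(T^{5\gamma})}. \tag{14}$$

To see this, take fixed $0<\tau_1\ll\tau_2\ll\tau$. Outside an event of the stated probability, $|N|\ge|\lambda|/2$ and $\hat\theta=N/|N|$ is within $\tau_1$ of $\theta$. Sources $p$ within $\tau_1$ of $\theta$ then have $\mathrm{KL}(\hat\theta\|p)=O(\tau_1^2)$. Sources farther than $\tau_2$ from $\hat\theta$ have $\mathrm{KL}(\hat\theta\|p)\ge2\tau_2^2$. By (11), the latter have posterior mass at most $T^{2K}e^{-|N|\tau_2^2}=o(1)$. The posterior mean is thus within $\tau_1+\tau_2+o(1)$ of $\theta$, which proves (14).

Every quantity that we average below is polynomially bounded in $|N|$ and $T$. The exceptional event in (14) therefore contributes $O(T^{-10})$. Since $\tau$ is arbitrary, a Taylor remainder of size $O(|\lambda|\,\|\delta\|^3)$ has expectation $o(1)\mathcal E+O(T^{-10})$.

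In particular, (13) and $\sum_y\theta_ye^{\delta_y}=1$ give

$$\frac{d}{d\rho}D(e^\rho\lambda)\Big|_{\rho=0}=E\sum_y\lambda_y(e^{\delta_y}-1-\delta_y)=\big(\tfrac12+o(1)\big)\mathcal E(\lambda)+O(T^{-10}). \tag{15}$$

### A.2 The random sequence

Let $h(u)=2\sin^2(\pi u)$ on $[0,1]$, where $\pi$ is the usual constant, and let $h=0$ elsewhere. This is a $C^1$ density with finite Fisher information and $\int|h'|=4$. Draw the following independently.

- A vector $w^0$ whose coordinates are $T^{-\gamma/2}$ times independent draws from $h$.
- For each $x\in\{1,\ldots,d\}$, a vector $w^x$. Its coordinates other than $x$ are drawn as for $w^0$. The remaining coordinate is determined by
$$z:=\zeta^x\cdot w^x=T^{-\gamma(1+u)},$$
where $u$ is a further independent draw from $h$.
- A number $\rho_0$, uniform on $[6\gamma\ln T,\ 6\gamma\ln T+P)$.

Each of $w^0,\ldots,w^d$ is $O(T^{-\gamma/2})$, and has a $C^1$ density with Fisher information $O(T^{4\gamma})$. The density $p$ of $z$ satisfies $zp(z)=h(u)/(\gamma\ln T)$, so

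$$\int\big|(zp(z))'\big|\,dz=\frac4{\gamma\ln T}. \tag{16}$$

We spread $z$ over many scales in this way so that (16) offsets the factor $\ln T$ in (12).

Let $J=\lfloor(1-7\gamma)(\ln T)/P\rfloor$, $\rho_j=\rho_0+jP$ and $\omega^0=\omega^1-\mathbf 1$. For $0\le j<J$, *circuit $j$* is the translate by $\rho_j\mathbf 1$ of the piecewise linear path in $\omega$ through the points

$$\omega^0+w^0,\quad\omega^1+w^1,\quad\omega^1+Lv^1+w^1,\quad\ldots,\quad\omega^d+w^d,\quad\omega^d+Lv^d+w^d,\quad\omega^0+P\mathbf 1+w^0 .$$

Call its $d$ segments in the directions $v^x$ *active*. On each remaining segment, every coordinate increases by at least $1-o(1)$. Each circuit ends where the next begins.

We obtain a coordinatewise nondecreasing path of vectors $\lambda=e^\omega$, from a point $\lambda^-$ to the point $\lambda^+=e^{JP}\lambda^-$. For large $T$ it lies in the range required for (14), as does the segment of the ray between its endpoints. Precede the path by the straight segment from $0$ to $\lambda^-$.

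Given the path, generate letters by independent Poisson processes whose mean counts follow it. At the point $\lambda$ the counts are distributed as $N$ above. The expected total loss is $\int\sum_yE\,\ell(q(N),y)\,d\lambda_y$, by independence of increments [7].

On the initial segment this integral is at least $H(\lambda^-)$, by properness. On the circuits, (13) shows that the log-loss part equals the increment of $S+D$. The best constant forecast has expected loss at most $H(\lambda^+)$, by concavity. Also $\Psi(\lambda^\pm)=0$, and the length of the sequence exceeds $T$ only with exponentially small probability. Lemma 1 therefore gives

$$R+o(1)\ge E\big[D(\lambda^+)-D(\lambda^-)\big]+\Gamma,\qquad\Gamma=E\int_{\rm circuits}\nabla\Psi(q(N))\cdot d\lambda. \tag{17}$$

**Estimation error.** Fix $\bar\omega$ such that $\bar\lambda=e^{\bar\omega}$ is in the range above, and let $\omega=\bar\omega+w$, where $w$ is one of $w^0,\ldots,w^d$. The Fisher information of $N$ about $\omega$ is $\operatorname{diag}\lambda=(1+o(1))\operatorname{diag}\bar\lambda$. The information in the density of $w$ is negligible in comparison.

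If $\xi\cdot\mathbf 1=0$, then $\xi\cdot\delta$ is the error of $\xi\cdot\ln q(N)$ as an estimator of $\xi\cdot\omega$. Averaging over $w$ and $N$, the van Trees inequality gives

$$E(\xi\cdot\delta)^2\ge(1-o(1))\sum_y\xi_y^2/\bar\lambda_y. \tag{18}$$

Apply this with $\xi_y=b_y\sqrt{\bar\lambda_y}$, where $b$ runs through an orthonormal basis of the complement of $\sqrt{\bar\lambda}$. Bessel's inequality gives $E\,\mathcal E\ge d-o(1)$. Now take $w=w^0$ and integrate (15) along the ray from $\lambda^-$ to $\lambda^+$:

$$E\big[D(\lambda^+)-D(\lambda^-)\big]\ge\big(\tfrac d2-o(1)\big)JP. \tag{19}$$

It remains to bound $\Gamma$. Modulo $\mathbf 1$, the inactive segments are within $o(1)$ of a vertex or of the closing edge. They stay a fixed distance from the support of $\Psi$, so by (14) they contribute $o(1)$.

### A.3 One active segment

Fix $x$, $\rho$ and $\sigma\in[0,L]$, and consider the point

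$$\omega=\rho\mathbf 1+\omega^x+\sigma v^x+w^x.$$

We drop the superscript from $v^x,\zeta^x,w^x$. The integrand of $\Gamma$ with respect to $\sigma$ is

$$\varphi(\delta)=\sum_y\lambda_yv_y\,\partial_y\Psi(e^{\omega+\delta}).$$

The integral of $\varphi(0)$ over the segment is zero, since $\Psi$ vanishes at both ends.

In a fixed neighborhood of edge $x$, (8) reads $\Psi=-\frac12g(\omega)\big(\zeta\cdot(\omega-\omega^x)\big)^2$, with $g(\omega)=ae^{\omega_x}\chi_x(\omega)$. At our point $\zeta\cdot(\omega-\omega^x)=z$. The product $v_y\zeta_y$ is $1$ for $y=x$, is $-1$ for $y=0$, and is zero otherwise. So for small $\delta$,

$$\varphi(\delta)=g(\omega+\delta)(z+\zeta\cdot\delta)(e^{-\delta_0}-e^{-\delta_x})-\tfrac12(z+\zeta\cdot\delta)^2\sum_yv_ye^{-\delta_y}\frac{\partial g}{\partial\omega_y}(\omega+\delta). \tag{20}$$

Write $\chi,\chi'$ for $\chi(\sigma),\chi'(\sigma)$. Since $w=o(1)$,

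$$g(\omega)=a\lambda_x(\chi+o(1)),\qquad v\cdot\nabla g(\omega)=a\lambda_x(\chi+\chi'+o(1)).$$

We expand (20) in $\delta$.

**The linear term.** Every first derivative of (20) at $\delta=0$ contains a factor $z$. The linear term thus has the form $z\sum_y\lambda_yY_y(\omega)\delta_y$, where $Y$ is smooth and bounded, with bounded derivatives. Explicitly,

$$Y_y=a\frac{\lambda_x}{\lambda_y}\Big(\chi\,(e_x-e_0)_y-(\chi+\chi')\zeta_y\Big)+o(1).$$

In particular $Y_x=-a\chi'+o(1)$. At most two other indices have $\zeta_y\ne0$. For these, $|\zeta_y|\le L$ and the bracket has absolute value at most $5L$. By (6),

$$|\zeta\cdot Y|\le a\big(|\chi'|+10\eta^2\big)+o(1). \tag{21}$$

By (13), the expectation of the linear term over $N$ is $-zY\cdot\nabla_\omega D$. We average this over $w$ by integrating by parts.

Use the coordinates $z$ and $(w_y)_{y\ne x}$, in which the density of $w$ is a product $f=p(z)f_1$. The vector field $zY$ has components $z\,\zeta\cdot Y$ and $(zY_y)_{y\ne x}$ in these coordinates. Hence

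$$\operatorname{div}(fzY)=(zp)'f_1\,\zeta\cdot Y+zf\,\partial_z(\zeta\cdot Y)+z\sum_{y\ne x}\partial_{w_y}(fY_y).$$

We have $z\le T^{-\gamma}$ and $\int|\partial_{w_y}f|=4T^{\gamma/2}$, so the last two terms have $L^1$ norm $O(T^{-\gamma/2})$. Combining (12), (16) and (21), the expected linear term has absolute value at most

$$K\ln T\int|\operatorname{div}(fzY)|\le\frac{4aK}\gamma\big(|\chi'|+10\eta^2\big)+o(1). \tag{22}$$

**The higher terms.** Put

$$U=\sqrt{\lambda_x}\,\zeta\cdot\delta,\qquad Z=\sqrt{\lambda_x}\,(\delta_x-\delta_0)-U.$$

Since $z=o(1)$, (14) shows that the terms of (20) beyond the linear one equal

$$a\Big(\chi U(U+Z)-\tfrac12(\chi+\chi')U^2\Big)=a\Big(\tfrac12(\chi-\chi')U^2+\chi UZ\Big),$$

up to an error whose expectation over $N$ is $o(1)\mathcal E+o(1)$.

For $x=1$ we have $Z=0$. For $x\ge2$ we have $Z=\sqrt{\lambda_x}(L-1)(\delta_0-\delta_1)$. By (6), (7) and Cauchy–Schwarz,

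$$U^2\le2\sum_y\lambda_y\delta_y^2,\qquad Z^2\le2\eta^2\sum_y\lambda_y\delta_y^2 .$$

By (18) with $\xi=\zeta$, we have $EU^2\ge1-o(1)$. Together with (22), averaging over $w$ and $N$ gives

$$E\big[\varphi(\delta)-\varphi(0)\big]\ge a\Big(\frac\chi2-\frac{4K}\gamma\big(|\chi'|+10\eta^2\big)\Big)-a\big(|\chi'|+2\eta+o(1)\big)E\,\mathcal E-o(1). \tag{23}$$

### A.4 Summing over the circuits

Fix $x$, $\sigma$ and $w^x$, and put $\lambda^*=\exp(\omega^x+\sigma v^x+w^x)$. The corresponding points of the $J$ circuits lie on the ray through $\lambda^*$. Averaging over $\rho_0$ and using (15) and (12), we get for large $T$

$$E\sum_{j=0}^{J-1}\mathcal E(e^{\rho_j}\lambda^*)=\frac1P\int_{6\gamma\ln T}^{6\gamma\ln T+JP}\mathcal E(e^\rho\lambda^*)\,d\rho\le\frac{3K\ln T}P .$$

Since $\eta\le1/(4L)$,

$$\int_0^L\chi\ge L-2,\qquad\int_0^L\big(|\chi'|+10\eta^2\big)\le3,\qquad\int_0^L\big(|\chi'|+2\eta\big)\le3.$$

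Integrating (23) over $\sigma$ and summing over the $dJ$ active segments yields

$$\Gamma\ge daJ\Big(\frac{L-2}2-\frac{12K}\gamma\Big)-\frac{9daK}P\ln T-o(\ln T).$$

Insert this and (19) into (17), and use $JP=(1-7\gamma)\ln T+O(1)$. Then $R/\ln T$ is at least the left side of (9), minus $o(1)$. The estimate is uniform in the prior, so (5) follows. ■

## B Proof of Theorem 4

The upper bound on $B_T$ is Theorem 1 with $c=1/2$. For the lower bound, fix any prior and let $m=\lfloor T/5\rfloor\ge2$. We use an alternating sequence followed by a run of one letter. By Lemma 1, its length need only be at most $T$.

**Alternating pairs.** Let

$$\mu_j=\int\big(4p(1-p)\big)^j\,d\pi(p),\qquad s_j=\ln(\mu_{j-1}/\mu_j).$$

The $s_j$ are nonnegative, and nonincreasing by Cauchy–Schwarz. In the $j$th pair of $0101\ldots$, let $r,r'$ be the probabilities that the algorithm assigns to the two realized bits. Then $rr'=e^{-s_j}/4$, and the loss on the pair is

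$$(1-r)^2+(1-r')^2=1-2rr'+(1-r-r')^2\ge\tfrac12+\tfrac12(1-e^{-s_j}). \tag{24}$$

Let $b$ be the largest $j\le2m$ with $s_j>j^{-2/3}$, or zero if there is none. By (24) and monotonicity, the regret on $(01)^b$ is at least $b^{1/3}/4$. If $b>m$ we are done, so assume $b\le m$.

Treat what follows $(01)^b$ as a second block, predicted by the mixture $Q'$ whose prior is the current posterior. Begin this block with $m$ more pairs, and put

$$\psi_0=-\ln\big(4^mQ'(m,m)\big)=\sum_{j=b+1}^{b+m}s_j.$$

In this range $\sum s_j^2\le\sum j^{-4/3}\le4$. By (24), the regret on these pairs is at least $\psi_0/2-1$.

**The final run.** One of the two letters now has forecast probability at least $1/2$. By symmetry, suppose it is $1$. Append $i$ ones, where $1\le i\le m$.

Let $q_l$ be the forecast after $l$ of these ones. By Cauchy–Schwarz it is nondecreasing in $l$, so $q_l\ge1/2$. Put

$$\theta_l=\frac{m+l}{2m+l},\qquad k_l=2\theta_l(1-\theta_l),\qquad\psi_{l+1}=\psi_l+\ln\frac{\theta_l}{q_l}.$$

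On $q\ge1/2$, the function $(1-q)^2$ is convex in $\ln q$. Its tangent at $\theta_l$ gives

$$(1-q_l)^2\ge(1-\theta_l)^2+k_l(\psi_{l+1}-\psi_l).$$

By concavity of $H$, the term $(1-\theta_l)^2$ is at least the increase in the loss of the best constant forecast for the second block. Since $k_0=1/2$, summation by parts shows that the regret on the second block is at least $y_i-1$, where

$$y_i=k_{i-1}\psi_i+\sum_{l=1}^{i-1}(k_{l-1}-k_l)\psi_l .$$

Let $I=\lceil m/\sqrt{b+1}\rceil\le m$. We have $0\le k_{l-1}-k_l\le1/m$. So the average of $y_1,\ldots,y_I$ has the form $\sum_{l=1}^I\alpha_l\psi_l$, with

$$0\le\alpha_l\le\frac3{2I},\qquad\sum_l\alpha_l=\frac12.$$

Next, $\prod_{j<l}\theta_j=\binom{2m-1}m/\binom{2m+l-1}m$ and $\binom{2m-1}m\ge4^m/(4\sqrt m)$. For $l\le m$ these give

$$e^{-\psi_l}=\frac{4^mQ'(m,m+l)}{\prod_{j<l}\theta_j}\le8\sqrt m\binom{2m+l-1}{m-1}Q'(m,m+l).$$

The product of the last two factors is the $Q'$-probability that the $m$th zero occurs at position $2m+l$. Hence $\sum_{l=1}^Ie^{-\psi_l}\le8\sqrt m$. By Jensen's inequality, some $i\le I$ satisfies

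$$y_i\ge-\tfrac12\ln\sum_l2\alpha_le^{-\psi_l}\ge-\tfrac12\ln\frac{24\sqrt m}I\ge\tfrac14\ln m-\tfrac14\ln(b+1)-\tfrac12\ln24 .$$

**Joining the blocks.** The best constant for the second block is $\theta_i$, and

$$0\le\theta_i-\tfrac12\le\frac I{4m}\le\frac1{2\sqrt{b+1}}.$$

Using $\theta_i$ instead of $1/2$ on the first block costs $2b(\theta_i-\frac12)^2\le\frac12$. The whole sequence has length at most $5m\le T$, and its regret is at least

$$\tfrac14\ln m+\tfrac14\big(b^{1/3}-\ln(b+1)\big)-O(1)\ge\tfrac14\ln T-O(1).$$

The constants do not depend on the prior, so this proves the claim about $B_T$.

**Exponential weights.** Freund [5, Theorem 4] proved that the regret of EW is at most $\frac14\ln T+O(1)$ on every sequence. For the lower bound, use $0101\ldots$.

If $n$ has $t$ letters and frequency of ones $\theta\in[\frac14,\frac34]$, evaluating the Gaussian integral gives

$$\Phi(n)=H(n)+\tfrac14\ln t+\text{const}+O(e^{-t/8}).$$

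Also $H(n+e_x)-H(n)=\frac t{t+1}(x-\theta)^2$. Along our sequence $\theta=\frac12+O(1/t)$, so

$$\Phi(n+e_x)-\Phi(n)=(x-\theta)^2+O(t^{-2})\qquad(x=0,1).$$

The two constraints that define EW thus force $p=\theta+O(t^{-2})$. The loss on the $j$th pair is then

$$\tfrac14+\Big(\frac j{2j-1}\Big)^2+O(j^{-2})=\tfrac12+\frac1{4j}+O(j^{-2}).$$

Summing over $j\le T/2$ gives regret $\frac14\ln T+O(1)$. ■
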